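# A Short Proof of First-Order Optimality in Sparse Segment Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeng, Cai and Li (2010) showed that likelihood ratio selection (LRS) identifies separated segments in Gaussian white noise down to the signal strength $(1+o(1))\sqrt{2\log n}$, and that no procedure improves the constant. The number of segments and the window size are assumed to be $n^{o(1)}$. We give a short, self-contained proof. The upper bound examines only the selected interval that deletes a given segment. It treats any number of segments at once and improves the localization rate. The lower bound is one truncated second moment calculation. Read literally, the original statements can fail in the lower-order terms: the upper bound for large windows, and the lower bound at exactly $\sqrt{2\log n}$ for long or numerous segments. We give conditions under which they hold and show that these conditions are sharp.

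**Keywords:** Likelihood ratio selection; scan statistic; identification boundary; second moment method

## 1 INTRODUCTION

A copy number variant shifts the intensities at a few consecutive markers of a genotyping array. A genome carries few such variants among hundreds of thousands of markers, so one must locate rare, short signals in a long noisy sequence. Jeng, Cai and Li (2010), hereafter JCL, determined how strong the signals have to be for this to be possible.

In their model, with the known noise level scaled to one, the observations are

$$X_i=\sum_{j=1}^q\mu_j1_{\{i\in I_j\}}+Z_i,\qquad 1\le i\le n. \tag{1}$$

The $Z_i$ are independent $N(0,1)$ variables, the segments $I_1,\dots,I_q$ are unknown disjoint intervals, and $\mu_j>0$. The null hypothesis $H_0$ is that there is no segment. We call $a_j=\mu_j\sqrt{|I_j|}$ the *strength* of $I_j$. The main result of JCL, their Theorem 2, places the identification boundary at strength $\sqrt{2\log n}$ and shows that LRS attains it. Their Theorem 1 and Corollary 3.1 treat $q=1$, and their Theorem 3 describes the order of selection.

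Several other works are close to this one. Arias-Castro et al. (2005) found the detection boundary for one short segment. The length-dependent boundary $\sqrt{2\log(n/|I|)}$ is studied by Dümbgen and Spokoiny (2001) and Chan and Walther (2013). Kou (2017) attained it for identification with a penalized scan, allowing polynomial lengths and polylogarithmically many segments, and pointed out that LRS is exactly optimal only at the smallest scales. Li et al. (2017) adapted LRS to quadratic statistics. Davis and Walther (2026) obtained the optimal constant for sparse change-points and segments under false discovery rate control.

The proof in JCL follows the global maximizer of the scan. That interval must be compared both with the candidates overlapping the segment and with all the distant ones, a division that Kou also uses. JCL then reduce several segments to one, and obtain the order of selection by conditioning on successive rounds of the algorithm. Their lower bound is imported from Arias-Castro et al. (2005) and Genovese et al. (2009).

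In this paper we fix a true segment and follow the interval that *deletes* it. This interval overlaps the segment and scores at least as high, whatever happened in earlier rounds. One Gaussian comparison then finishes the argument. The comparison with distant candidates, the reduction to $q=1$ and the conditioning on rounds all disappear. We also prove the lower bound directly, so the main theorem rests on no outside result beyond normal tail bounds. The original statements need qualifications in their lower-order terms, which we give explicitly.

The ingredients are classical. The observation on greedy deletion is the one behind the Vitali covering lemma, and the view of the estimates as local maxima appears as intuition in JCL and in Li et al. (2017). The comparison of two overlapping scores is a shortened form of a calculation in JCL. Truncating a likelihood ratio before taking its second moment is a standard method; see Ingster (1997) and Butucea and Ingster (2013).

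Section 2 recalls the procedure. Section 3 states the results and compares them with the original statements, and Section 4 contains some discussion. All proofs are in the Appendix.

## 2 LIKELIHOOD RATIO SELECTION

The *score* of an interval $J\subseteq\{1,\dots,n\}$ is

$$X(J)=\sum_{i\in J}X_i\big/\sqrt{|J|}.$$

A *candidate* is an interval of length at most $L$, so there are at most $nL$ candidates. Let $\bar s$ be the largest segment length and $\underline d$ the smallest distance between two segments. As in JCL, the window size satisfies

$$\bar s\le L<\underline d. \tag{2}$$

Thus every segment is a candidate, and no candidate meets two segments. With $t_n=\sqrt{2\log(nL)}$, LRS runs as follows.

**Step 1:** List the candidates whose score exceeds $t_n$.

**Step 2:** Select a listed interval of highest score, and delete from the list every interval that meets it, itself included.

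**Step 3:** Repeat Step 2 as long as the list is nonempty. Report the set $\hat{\mathbb I}$ of selected intervals.

A segment $I$ with $X(I)>t_n$ enters the list, so it is eventually deleted. Write $I^*$ for the interval selected in that round. Since $I$ was still available,

$$I^*\in\hat{\mathbb I},\qquad I^*\cap I\ne\emptyset,\qquad X(I^*)\ge X(I). \tag{3}$$

## 3 ASYMPTOTIC OPTIMALITY OF LRS

Accuracy is measured by the dissimilarity

$$D(J,I)=1-\frac{|J\cap I|}{\sqrt{|J||I|}}=1-\operatorname{Cov}\{X(J),X(I)\}. \tag{4}$$

Put $D(\hat{\mathbb I},I)=\min_{J\in\hat{\mathbb I}}D(J,I)$, with value $1$ if $\hat{\mathbb I}$ is empty. Given the lengths and means of the segments, which may depend on $n$, a *placement* is a choice of their locations satisfying (2).

**Definition 1.** A procedure is *consistent* for a set $\Omega$ of segments if, for some $\delta_n\to0$ and uniformly over placements,

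$$P_{H_0}(\hat{\mathbb I}\neq\emptyset)+P\Big(\max_{I\in\Omega}D(\hat{\mathbb I},I)>\delta_n\Big)\to0. \tag{5}$$

This is the definition of JCL, with uniformity expressing that the locations are unknown. Our lower bounds allow the procedure to be randomized and to know the number, lengths and means of the segments. The asymptotic results use the sparsity conditions of JCL,

$$\log L=o(\log n),\qquad \log q=o(\log n). \tag{6}$$

We write $\Phi$ for the standard normal distribution function, and $u_n\ll v_n$ for $u_n/v_n\to0$.

### 3.1 Bounds for finite $n$

The first bound concerns one segment and assumes nothing about the strengths of the others. A *false discovery* is a reported interval that meets no segment.

**Theorem 1.** *Assume (1) and (2), with $n\ge2$. The probability that LRS makes a false discovery is at most $1/t_n$, also under $H_0$. For each segment $I$, of strength $a$, and each $\delta\in(0,1)$,*

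$$P\big(D(\hat{\mathbb I},I)>\delta\big)\le\Phi(t_n-a)+L^2e^{-a^2\delta/4}. \tag{7}$$

*The last term can be omitted if $L=1$.*

The second bound applies to every procedure.

**Proposition 1.** *Prescribe $q$ lengths, each at most $L$, and strengths $a_1,\dots,a_q$. Suppose $n\ge4q^2L$, and put $x=\sqrt{2\log\{n/(4q^2\bar s)\}}$. For every test of $H_0$ of size $\alpha$, possibly randomized, there is a placement under which*

$$P(\text{the test accepts }H_0)\ge\prod_{j=1}^q\Phi(x-a_j)-\sqrt{e\alpha}. \tag{8}$$

### 3.2 Optimality of LRS for any $q$

For $\epsilon_n>0$, let $a_n^+=\sqrt{2(1+\epsilon_n)\log n}$ and

$$\Omega^+=\{I_j:a_j\ge a_n^+\},\qquad q_1=|\Omega^+|,\qquad \Omega^-=\{I_j:a_j\le\sqrt{2\log n}\}.$$

In statements about $\Omega^+$ we take $q_1\ge1$. The following is the main theorem.

**Theorem 2.** *Assume (1), (2) and (6).*

*(a) LRS is consistent for $\Omega^+$, with any $\delta_n$ such that $\log(2q_1L)/\log n\ll\delta_n\ll1$, provided that*

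$$q_1\Phi(t_n-a_n^+)\to0. \tag{9}$$

*Condition (9) holds whenever*

$$\epsilon_n\gg\sqrt{\frac{\log(2q)}{\log n}}\qquad\text{and}\qquad\limsup_n\frac{\log L}{\epsilon_n\log n}<1. \tag{10}$$

*In particular, it always holds for $\epsilon_n=\{\log(2qL)/\log n\}^{1/3}$, which tends to zero.*

*(b) No procedure is consistent for $\Omega^-$ for all lengths and means. Indeed, none is consistent for $\Omega^-$ for any prescribed lengths and means such that either*

- *(i) all $a_j\le\sqrt{2\log n}$, with $q=O(1)$ and $\log\bar s=O(\sqrt{\log n})$; or*
- *(ii) all $a_j\le(1-\eta)\sqrt{2\log n}$ for a fixed $\eta>0$.*

*(c) Suppose that a procedure's probability of a false discovery tends to zero, uniformly over configurations of fewer than $q$ segments satisfying (2). Whatever the lengths and means of the other segments, the procedure can be consistent for $\{I_1\}$ only if $a_1-\sqrt{2\log(n/|I_1|)}\to\infty$.*

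When $q=1$, the requirement on false discoveries in (c) is already part of (5). Parts (a) and (c) therefore give the following.

**Corollary 3.1.** *Let $q=1$ and assume (1), (2) and (6). LRS is consistent if $a_1-t_n\to\infty$, and no procedure is consistent unless $a_1-\sqrt{2\log(n/|I_1|)}\to\infty$. Hence the identification threshold for $\mu_1$ is $(1+o(1))\sqrt{2\log n}/\sqrt{|I_1|}$.*

The order of selection also follows from (3). List $\Omega^+$ as $I_{(1)},\dots,I_{(q_1)}$, with strengths $a_{(1)}\ge\dots\ge a_{(q_1)}$.

**Theorem 3.** *Assume (1), (2), (6) and (9). Suppose that $a_{(j)}-a_{(j+1)}\ge\gamma_n\sqrt{2\log n}$ for all $j<q_1$, where $\gamma_n\gg\sqrt{\log(2q_1L)/\log n}$. Then, with probability tending to one, LRS selects $I_{(1)}^*,\dots,I_{(q_1)}^*$ in this relative order, and these estimates have the accuracy stated in Theorem 2(a).*

### 3.3 Comparison with the original statements

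Theorem 2 of JCL asserts consistency for $\Omega^+$, defined with some $\epsilon_n\gg\sqrt{\log q/\log n}$, and impossibility for $\Omega^-$. Their argument for the latter chooses an unfavorable configuration containing only weak segments. If $\epsilon_n\to0$ may be chosen and impossibility is meant in this worst-case sense, Theorem 2 above proves their theorem with no added hypothesis.

One can also read their theorem as a claim about *every* such $\epsilon_n$ and *every* prescribed collection of weak segments. Both of these stronger claims are false in general. The next result shows that (9) is exactly the condition needed for the first. At the boundary, the restrictions in (b)(i) are exactly those needed for the second, up to passing to a subsequence.

**Proposition 2.** *Assume (1), (2) and (6).*

*(a) If $\Omega^+$ consists of segments of length one and strength $a_n^+$, then LRS is consistent for $\Omega^+$ only if (9) holds.*

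*(b) If all $a_j=\sqrt{2\log n}$ and $q+\log\bar s/\sqrt{\log n}\to\infty$, then some procedure is consistent for $\Omega^-$ in the sense of Definition 1.*

For example, take one segment of length one, $\epsilon_n=(\log n)^{-0.4}$ and $\log L\sim(\log n)^{0.9}$. The printed hypotheses of Theorems 1 and 2 of JCL hold, but $t_n-a_n^+\to\infty$ and LRS fails. On the other hand, the second condition in (10) follows from the first whenever $\log L=O(\sqrt{\log n})$. This includes the polylogarithmic windows suggested by JCL.

Proposition 2(b) uses the fact that Definition 1 does not penalize false discoveries under the alternative. Theorem 2(c) shows that once they are penalized, a weak segment remains unidentifiable even among many or strong segments.

The original error rates are recovered as well. Under (10), the proof bounds the second probability in (5), for large $n$ and some $c>0$, by

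$$q_1n^{-c\min(\epsilon_n,1)^2}+q_1L^2n^{-\delta_n/2}. \tag{11}$$

JCL have $\delta_n^2$ in place of $\delta_n$ in the exponent, and require $\delta_n\gg\sqrt{\log(q_1\bar sL)/\log n}$. In that range $L\le n^{\delta_n/4}$ eventually, so (11) implies their bounds (10) and (21). The localization rate in Theorem 2(a) is essentially the square of theirs.

## 4 DISCUSSION

The threshold and the greedy rule play separate roles in the proof. The threshold controls false discoveries and decides whether a segment enters the list. Once the segment is listed, (3) confines its estimate to at most $2L^2$ intervals, however large $n$ and $q$ are. This is why the last term of (7) involves neither of them, and why (7) holds with any other threshold in place of $t_n$.

The optimality proved here is of first order. For long segments a gap remains between $t_n$ and $\sqrt{2\log(n/|I|)}$. Kou (2017) closes it with a length-dependent penalty.

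## APPENDIX: PROOFS

We use the bounds $\Phi(-u)\le\frac12e^{-u^2/2}$ and $\Phi(-u)\le u^{-1}e^{-u^2/2}$ for $u>0$.

### Proof of Theorem 1

A candidate meeting no segment has a standard normal score. So a false discovery has probability at most $nL\,\Phi(-t_n)\le1/t_n$.

By (3), if $D(\hat{\mathbb I},I)>\delta$, then either $X(I)\le t_n$ or $D(I^*,I)>\delta$. The first event has probability $\Phi(t_n-a)$. On the second, some candidate $J$ meeting $I$ has $D=D(J,I)>\delta$ and $X(J)\ge X(I)$.

Fix a candidate $J$ that meets $I$ and has $D>\delta$. It meets no other segment, so $EX(J)=a(1-D)$. By (4),

$$X(J)-X(I)\sim N(-aD,\,2D),$$

and therefore

$$P\{X(J)\ge X(I)\}=\Phi\big(-a\sqrt{D/2}\big)\le\tfrac12e^{-a^2\delta/4}.$$

At most $2L$ candidates of each of the $L$ lengths meet $I$, and summing over them gives (7). If $L=1$, there is no such $J$. ∎

### Proof of Proposition 1

Let $m=\lfloor n/(2q\bar s)\rfloor$, so that $m\ge n/(4q\bar s)=qe^{x^2/2}$. Take $q$ zones of $m\bar s$ consecutive points, with $L+1$ points between neighboring zones. They fit because $n/2+2qL\le n$. In zone $j$ choose disjoint intervals $B_{j1},\dots,B_{jm}$ of length $|I_j|$, and place $I_j$ on one of them uniformly at random, independently over $j$.

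The likelihood ratio of this mixture with respect to $H_0$ is at least

$$W=\prod_{j=1}^q\frac1m\sum_{k=1}^mV_{jk},\qquad V_{jk}=e^{a_jX(B_{jk})-a_j^2/2}\,1_{\{X(B_{jk})\le x\}},$$

since it is the same expression without the indicators. Under $H_0$ the $V_{jk}$ are independent, with

$$E_0V_{jk}=\Phi(x-a_j)\le1,\qquad 0\le V_{jk}\le e^{a_jx-a_j^2/2}\le e^{x^2/2}\le m/q.$$

Hence $\operatorname{Var}_0V_{jk}\le m/q$, and $E_0W^2\le(1+1/q)^q\le e$.

Let $R$ be the rejection event. By the Cauchy–Schwarz inequality, the mixture probability of acceptance is at least

$$E_0W-E_0(W1_R)\ge\prod_j\Phi(x-a_j)-\sqrt{e\alpha}.$$

Some placement has an acceptance probability at least as large as this average. ∎

### Proof of Theorem 2

*(a)* Sum (7) over $\Omega^+$, where $a_j^2\ge2\log n$. The left side of (5) is at most

$$1/t_n+q_1\Phi(t_n-a_n^+)+q_1L^2n^{-\delta_n/2},$$

which tends to zero. Under (10) there is $\kappa>0$ such that, for large $n$,

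$$a_n^+-t_n=\frac{2(\epsilon_n\log n-\log L)}{a_n^++t_n}\ge\frac{\kappa\epsilon_n\log n}{a_n^+}\ge\frac\kappa2\min(\epsilon_n,1)\sqrt{\log n}\gg\sqrt{\log(2q)}.$$

This gives (9) and (11).

*(b)* A consistent procedure yields a test, rejecting when $\hat{\mathbb I}\ne\emptyset$, whose two error probabilities tend to zero uniformly over placements. By (6), Proposition 1 applies for large $n$. It therefore suffices to bound the product in (8) away from zero.

In case (i), $x=\sqrt{2\log n}-O(1)$, so the product has boundedly many factors, each bounded away from zero. In case (ii), $x=(1-o(1))\sqrt{2\log n}$, so the product is at least $1-qn^{-\eta^2+o(1)}$, which tends to one.

*(c)* For large $n$, (6) lets us fix $I_2,\dots,I_q$ in the first quarter of the sequence. Reject when some reported interval meets none of them. This is a randomized test based on the last $n'=\lfloor n/2\rfloor$ observations, with the other observations supplying the randomization. When $I_1$ is absent, a rejection is a false discovery, so the size tends to zero.

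An interval $J$ with $D(J,I_1)\le1/2$ meets $I_1$ and has length at most $4L$. If $I_1$ lies in the last $n'$ positions, such a $J$ avoids the first quarter. Acceptance therefore implies $D(\hat{\mathbb I},I_1)>1/2$. By Proposition 1, with one segment and $n'$ observations, some placement gives this event probability at least

$$\Phi\Big(\sqrt{2\log(n/|I_1|)}-a_1-o(1)\Big)-o(1).$$

Consistency forces the argument of $\Phi$ to tend to $-\infty$. ∎

### Proof of Theorem 3

The proofs of Theorems 1 and 2(a) show that, with probability tending to one, $I^*$ exists and has the stated accuracy for every $I\in\Omega^+$.

Put $w=\frac12\gamma_n\sqrt{2\log n}$. Outside an event of probability at most $2q_1L^2n^{-\gamma_n^2/4}\to0$, every candidate $J$ meeting a segment of $\Omega^+$ satisfies $|X(J)-EX(J)|<w$. A candidate meeting a segment $I$ of strength $a$ has mean score at most $a$. So, for $I\in\Omega^+$, (3) gives

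$$a-w<X(I)\le X(I^*)<a+w.$$

Consecutive strengths differ by at least $2w$, and hence $X(I^*_{(1)})>\dots>X(I^*_{(q_1)})$. The claim follows because LRS selects in decreasing order of score. ∎

### Proof of Proposition 2

*(a)* If $J\neq\{i\}$, then $D(J,\{i\})\ge1-1/\sqrt2$. Consistency therefore requires that, with probability tending to one, all $q_1$ singletons are selected, and so have scores above $t_n$. The latter event has probability $(1-p)^{q_1}\le e^{-q_1p}$, where $p=\Phi(t_n-a_n^+)$. Thus $q_1p\to0$.

*(b)* This counterexample is the only place where we use an outside theorem. By Theorem 2.1 of Dümbgen and Spokoiny (2001), applied to an indicator kernel, the maximum over all intervals

$$M_n=\max_J\Big\{X(J)-\sqrt{2\log(n/|J|)}\Big\}$$

satisfies $P_{H_0}(M_n>b_n)\to0$ whenever $b_n\to\infty$.

Report every interval if $M_n>b_n$, and none otherwise. Under the alternative the scores $X(I_j)$ are independent, and

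$$a_j-\sqrt{2\log(n/|I_j|)}\ge\frac{\log|I_j|}{\sqrt{2\log n}}\ge0.$$

Hence, for each fixed $b$ and uniformly over placements,

$$P(M_n\le b)\le\min\Big\{\Phi(b)^q,\ \Phi\Big(b-\frac{\log\bar s}{\sqrt{2\log n}}\Big)\Big\}\to0.$$

The same convergence holds with $b=b_n$ if $b_n\to\infty$ slowly enough, which gives (5). ∎
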